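\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\toP}{\stackrel{\p}{\longrightarrow}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem*{example}{Example}

\begin{document}

\begin{center}
{\LARGE Short proofs of the limit laws\\[4pt] for norms of extremal samples}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $S_n(p)$ be the $p$th empirical moment of the logarithmic excesses
of the $k_n$ largest among $n$ iid observations with regularly varying
tail. Kevei, Oluoch and Viharos proved a law of large numbers and a
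central limit theorem for $S_n(p_n)$, and for the associated tail index
estimator, when $p_n \to \infty$. We deduce both from one pointwise
inequality, which bounds a normalized summand by a Pareto variable and
follows from Markov's inequality. The argument treats fixed and growing
powers together, and one of the original assumptions is not needed.
We also prove their strong consistency theorem without empirical
processes, by counting the times at which the extremal sample changes.
\end{abstract}

\section{Introduction} \label{sect:intro}

Consider independent observations $X_1, X_2, \ldots$ from a distribution
whose upper tail is regularly varying with index $-1/\gamma < 0$.
In terms of the quantile function $Q$ this means that
\begin{equation} \label{eq:quant}
Q(1-s) = s^{-\gamma} \ell(s),
\end{equation}
with $\ell$ slowly varying at $0$. Write
$X_{1,n} \leq \ldots \leq X_{n,n}$ for the ordered sample, and for
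$p > 0$ and integers $1 \leq k_n < n$ put
\[
S_n(p) = \frac{1}{k_n} \sum_{i=1}^{k_n}
\left( \log \frac{X_{n+1-i,n}}{X_{n-k_n,n}} \right)^p,
\qquad
\widehat\gamma(n) = \left( \frac{S_n(p)}{\Gamma(p+1)} \right)^{1/p}.
\]
The conditions \eqref{eq:quant}, $k_n \to \infty$ and $k_n/n \to 0$ are
in force throughout.

\smallskip

The choice $p=1$ gives the estimator of Hill \cite{Hill}, whose strong
consistency was characterized by Deheuvels et al.~\cite{DHM}.
Dekkers et al.~\cite{Dekkers} treated $p=2$, and the weak limit theorems
of Segers \cite{Segers} cover fixed $p$ in general. Norms of iid samples
with a growing exponent were studied by Schlather \cite{Schlather},
Bogachev \cite{Bogachev} and Jan{\ss}en \cite{Janssen}; see also
Ben Arous et al.~\cite{BBM}.

Kevei, Oluoch and Viharos \cite{KOV} let $p = p_n \to \infty$ in
$S_n(p)$. Their main result \cite[Theorems 4.4--4.6]{KOV} is a law of
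large numbers when $\liminf (\log k_n)/p_n > 1$, and a central limit
theorem when this lower limit exceeds $2$. The centering and norming are
random in general, and deterministic under a second order condition.
For fixed $p$ they proved strong consistency and asymptotic normality
\cite[Theorems 2.3 and 3.4]{KOV}. We always refer to the 2020 preprint.
The stable limit laws added in the journal version are not considered here.

\smallskip

We give shorter proofs of all these theorems. As in \cite{KOV}, we start
from the Potter bounds and from the conditional independence of the
excesses. The rest differs in three ways.

First, the proof in \cite{KOV} follows \cite{Bogachev}. It finds the
growth rate of high moments, and inserts it into the
Marcinkiewicz--Zygmund inequality and into Lyapunov's condition, each
time with a Stirling computation. We use instead the pointwise bound
\eqref{eq:pareto}, which requires no evaluation of moments. With exponent
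$p$ it gives the law of large numbers, and with exponent $2p$ it gives
Lindeberg's condition.

Second, deterministic centering rests in \cite{KOV} on expanding a
difference of $p$th powers separately on several ranges of integration.
We only use that shifting an exponential variable multiplies its tail by
at most a constant. This compares all moments at once
(Lemma \ref{lemma:moments}), and removes one assumption.

Third, strong consistency is derived in \cite{KOV} from the almost sure
theorems of Wellner \cite{Wellner} and of Einmahl and Mason \cite{EM} on
empirical processes. We replace both by a union bound
(Lemma \ref{lemma:max}).

Section \ref{sect:cons} fixes the notation and deals with strong
consistency. The main result is Theorem \ref{thm:main} in
Section \ref{sect:infty}. Asymptotic normality for fixed $p$ is deduced
from it in Section \ref{sect:normality}. Three propositions are proved
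in Section \ref{sect:proofs}; of these, only Proposition \ref{prop:iid}
is needed for the main result.

\section{Consistency} \label{sect:cons}

We write $k$ for $k_n$ when no confusion can arise, and $\vee$, $\wedge$
for maximum and minimum. We may take $X_i = Q(1-U_i)$, where
$U_1, U_2, \ldots$ are iid uniform$(0,1)$, with order statistics
$U_{i,n}$. Put $V_n = U_{k+1,n}$ and $\xi_{i,n} = \log (V_n/U_{i,n})$.
For $x \geq 0$ and small $v > 0$ let
\[
g_v(x) = \log \frac{Q(1 - v e^{-x})}{Q(1-v)}
= \gamma x + \log \frac{\ell(v e^{-x})}{\ell(v)},
\qquad g_0(x) = \gamma x.
\]
Each $g_v$ is nonnegative and nondecreasing, and
\begin{equation} \label{eq:repr}
S_n(p) = \frac{1}{k} \sum_{i=1}^k g_{V_n}(\xi_{i,n})^p.
\end{equation}

We recall some standard facts. Given $V_n$, the variables
$U_{1,n}, \ldots, U_{k,n}$ form an ordered uniform sample from $(0,V_n)$.
Hence, given $V_n$, the $\xi_{i,n}$, $i \leq k$, are distributed as $k$
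independent copies of a standard exponential variable $\xi$, arranged in
decreasing order. The strong law of large numbers shows that $V_n \to 0$
a.s., and Chebyshev's inequality shows that $nV_n/k \toP 1$. Finally,
the Potter bounds \cite[Theorem 1.5.6]{BGT} say, after taking logarithms,
that for every $\varepsilon > 0$ there is a $v_0 > 0$ with
\begin{equation} \label{eq:potter}
| g_v(x) - \gamma x | \leq \gamma \varepsilon (1 + x),
\qquad x \geq 0, \ 0 \leq v \leq v_0.
\end{equation}

In the rest of this section $p$ is fixed. For arbitrary $n > k \geq 1$
and $\eta > 0$ let
\[
H_{n,k} = \frac{1}{k} \sum_{i=1}^k
\left( \log \frac{U_{k+1,n}}{U_{i,n}} \right)^p,
\qquad
A_{n,k} = \{ | H_{n,k} - \Gamma(p+1) | > \eta \}.
\]
Since $H_{n,k}$ has the law of an average of $k$ independent copies of
$\xi^p$, the probability $\pi_k = \p(A_{n,k})$ does not depend on $n$.
For fixed $k$, the value of $H_{n,k}$ rarely changes as $n$ grows. We
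exploit this by a first entrance argument, of the kind used for maxima
by Barndorff-Nielsen \cite{BN}.

\begin{lemma} \label{lemma:max}
For $k \geq 1$ and real $N \geq 1$,
\[
\p \Big( \bigcup_{k < n \leq N} A_{n,k} \Big) \leq (k+1) \, \pi_k \log N.
\]
\end{lemma}

\begin{proof}
If $n$ is the first index for which $A_{n,k}$ occurs, then $U_n$ has rank
at most $k+1$ among $U_1, \ldots, U_n$. Indeed, otherwise $n > k+1$ and
$H_{n,k} = H_{n-1,k}$. The rank of $U_n$ is uniform on
$\{1, \ldots, n\}$ and independent of the order statistics, which
determine $A_{n,k}$. So the probability is at most
$\sum_{k < n \leq N} \pi_k (k+1)/n$.
\end{proof}

The next statement is \cite[Theorem 2.3]{KOV}.

\begin{theorem} \label{thm:strong}
If $k_n / (\log n)^\delta \to \infty$ for some $\delta > 0$, then
$S_n(p) \to \gamma^p \Gamma(p+1)$ and $\widehat\gamma(n) \to \gamma$ a.s.
\end{theorem}

\begin{proof}
For each integer $j \geq 1$, expanding the power shows that the $2j$th
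moment of a centered sum of $k$ independent copies of $\xi^p$ is
$O(k^j)$. Thus $\pi_k = O(k^{-j})$, and the bounds of
Lemma \ref{lemma:max} with $\log N = k^{1/\delta}$ are summable in $k$.
Since $k_n \to \infty$ and $\log n \leq k_n^{1/\delta}$ for large $n$,
the Borel--Cantelli lemma shows that a.s.\ only finitely many
$A_{n,k_n}$ occur. As $\eta$ is arbitrary, $H_{n,k_n} \to \Gamma(p+1)$ a.s.

Put $\rho = 1/(p \vee 1)$. The map
$y \mapsto (k^{-1} \sum_i |y_i|^p)^\rho$ satisfies the triangle
inequality on $\R^k$. By \eqref{eq:repr} and \eqref{eq:potter}, as soon
as $V_n \leq v_0$,
\[
\left| S_n(p)^\rho - (\gamma^p H_{n,k_n})^\rho \right|
\leq (\gamma \varepsilon)^{p \wedge 1} \left( 1 + H_{n,k_n}^\rho \right).
\]
Let $n \to \infty$ and then $\varepsilon \downarrow 0$.
\end{proof}

An exponential bound on $\pi_k$ in the same proof gives the following
refinement, which is not used later. The case $p=1$ is known from
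\cite{DHM}.

\begin{proposition} \label{prop:sharp}
The conclusion of Theorem \ref{thm:strong} holds whenever
$k_n / (\log\log n)^{p \vee 1} \to \infty$. For $p \geq 1$ it fails if
$\ell \equiv 1$ and $k_n = \lceil c (\log\log n)^p \rceil$ with
$0 < c < 1/\Gamma(p+1)$.
\end{proposition}

\section{Asymptotics for large $p$} \label{sect:infty}

In the notation of \cite{KOV}, let
\[
Y(v) = g_v(\xi), \qquad m_p(v) = \E Y(v)^p, \qquad
\sigma_p^2(v) = \var \left( Y(v)^p \right).
\]
The values at $v = 0$ are denoted by
\[
m_p = \gamma^p \Gamma(p+1), \qquad
\sigma_p^2 = \gamma^{2p} \left( \Gamma(2p+1) - \Gamma(p+1)^2 \right).
\]
Both limit theorems come from the following estimate.

\begin{lemma} \label{lemma:key}
For every $r > 1$ there are $v_0, \theta, C > 0$ such that
$W = Y(v)^q / m_q(v)$ satisfies
\[
\E \, W I(W > \eta k) \leq C \eta^{1-r} k^{-\theta}
\]
whenever $0 \leq v \leq v_0$, $\eta > 0$ and $0 < rq \leq \log k$.
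\end{lemma}

\begin{proof}
Fix $s$ with $r < s < e^{r-1}$. Taking $\varepsilon \leq 1/3$ in
\eqref{eq:potter} so small that
$1 + \varepsilon \leq (1-\varepsilon) s / r$, we get
$g_v(x) \leq s \, g_v(1 + x/r)$ for $x \geq 0$ and $v \leq v_0$.
As $g_v$ is nondecreasing, Markov's inequality gives
$g_v(y)^q e^{-y} \leq m_q(v)$ for every $y \geq 0$. Together these yield
\begin{equation} \label{eq:pareto}
W \leq c \, e^{\xi / r}, \qquad c = e s^q.
\end{equation}
The variable $c e^{\xi/r}$ has the Pareto density $r c^r w^{-r-1}$ on
$(c, \infty)$, so
\[
\E \, W I(W > \eta k) \leq \int_{\eta k}^\infty r c^r w^{-r} \dd w
= \frac{r}{r-1} \, c^r (\eta k)^{1-r}.
\]
Since $c^r \leq e^r k^{\log s}$, we can take $\theta = r - 1 - \log s$.
\end{proof}

For the central limit theorem, the variance has to be comparable to the
second moment.

\begin{lemma} \label{lemma:var}
For every $p_0 > 0$ there are $v_0, K > 0$ such that
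$m_{2p}(v) \leq K \sigma_p^2(v)$ for $p \geq p_0$ and $0 \leq v \leq v_0$.
\end{lemma}

\begin{proof}
Since $Y(v) \to \gamma \xi$ as $v \downarrow 0$, the events
$\{ Y(v) \leq 1 \}$ and $\{ Y(v) \geq 4 \}$ both have probability at
least some $c > 0$ for small $v$. The ratio $Y(v)^p / m_p(v)$ is at most
$2^{-p}$ on the first event if $m_p(v) \geq 2^p$, and at least $2^p$ on
the second otherwise. In either case
$\sigma_p^2(v) \geq c (1 - 2^{-p})^2 m_p(v)^2$. Now use
$m_{2p}(v) = \sigma_p^2(v) + m_p(v)^2$.
\end{proof}

In the rest of this section $p = p_n$ is any sequence with
$\inf_n p_n > 0$, and
\[
\alpha = \liminf_{n \to \infty} \frac{\log k_n}{p_n} \in [0, \infty].
\]
This includes both $p_n \to \infty$ and fixed $p$; in the latter case
$\alpha = \infty$. Let $Z_n(v)$ be the average of $k_n$ independent
copies of $Y(v)^{p_n}$. Lemma \ref{lemma:key} with $q = p$ and with
$q = 2p$ gives the two halves of the next statement.

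\begin{proposition} \label{prop:iid}
If $\alpha > 1$ then $Z_n(v) / m_{p}(v) \toP 1$. If $\alpha > 2$ then
\[
\sqrt{k} \, \frac{Z_n(v) - m_{p}(v)}{\sigma_{p}(v)} \toD N(0,1).
\]
Both hold uniformly in $v \in [0,v_0]$ for some $v_0 > 0$, that is, along
every sequence $v = v_n$ in this interval.
\end{proposition}

It remains to compare $m_p(v)$ with $m_p$.

\begin{lemma} \label{lemma:moments}
Suppose that $| g_v(x) - \gamma x | \leq \gamma (c x + d)$ for all
$x \geq 0$, where $0 \leq c \leq 1/2$ and $d \geq 0$. Then for every $q > 0$
\[
e^{-2d} (1-c)^q \leq \frac{m_q(v)}{m_q} \leq e^{2d} (1+c)^q.
\]
\end{lemma}

\begin{proof}
We have $\gamma (1-c)(\xi - 2d) \leq Y(v) \leq \gamma (1+c)(\xi + 2d)$.
Hence for $t > 0$
\[
\p \big( Y(v) > \gamma (1-c) t \big) \geq e^{-2d} e^{-t}, \qquad
\p \big( Y(v) > \gamma (1+c) t \big) \leq e^{2d} e^{-t}.
\]
Multiply by $q t^{q-1}$ and integrate over $(0,\infty)$.
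\end{proof}

The second order condition of \cite{KOV} asks for a function $a$,
regularly varying at $0$, such that as $v \downarrow 0$
\begin{gather}
b(v) := a(v) / \ell(v) \to 0, \label{eq:b} \\
\sup_{0 < u \leq 1} | \ell(uv) - \ell(v) | = O(a(v)). \label{eq:unif}
\end{gather}
As $b$ is regularly varying and $n V_n / k \toP 1$, we have
\begin{equation} \label{eq:bV}
b(V_n) / b(k/n) \toP 1.
\end{equation}
We can now prove the main result.

\begin{theorem} \label{thm:main}
Let $\inf_n p_n > 0$, and put $M_n = m_{p_n}(V_n)$ and
$D_n = \sigma_{p_n}(V_n)$.
\begin{itemize}
\item[(i)] If $\alpha > 1$ then $S_n(p_n) / M_n \toP 1$ and
$\widehat\gamma(n) \toP \gamma$.
\item[(ii)] If $\alpha > 2$ then both
\[
\sqrt{k_n} \, \frac{S_n(p_n) - M_n}{D_n}
\quad \text{and} \quad
\frac{\sqrt{k_n} M_n}{D_n} \, p_n
\left[ \left( \frac{S_n(p_n)}{M_n} \right)^{1/p_n} - 1 \right]
\]
converge in distribution to $N(0,1)$.
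\item[(iii)] Under \eqref{eq:b} and \eqref{eq:unif}, part (i) also holds
with $M_n = m_{p_n}$. If in addition
\begin{equation} \label{eq:bias}
\sqrt{k_n} \, b(k_n/n) \, \frac{m_{p_n}}{\sigma_{p_n}} \to 0,
\end{equation}
then part (ii) also holds with $M_n = m_{p_n}$ and $D_n = \sigma_{p_n}$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:repr}, the conditional law of $S_n(p)$ given $V_n = v$ is
that of $Z_n(v)$. Since $\p(V_n > v_0) \to 0$, Proposition \ref{prop:iid}
gives the first limits in (i) and (ii). Next,
\[
\frac{\widehat\gamma(n)}{\gamma} =
\left( \frac{S_n(p)}{m_p(V_n)} \right)^{1/p}
\left( \frac{m_p(V_n)}{m_p} \right)^{1/p}.
\]
The first factor tends to $1$ in probability, because $1/p$ is bounded.
So does the second, because Lemma \ref{lemma:moments} eventually applies
with $c = d = \varepsilon$, for any small $\varepsilon > 0$. This proves
(i). By the mean value theorem,
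\begin{equation} \label{eq:mvt}
p (t^{1/p} - 1) = (t-1) \, \tau^{1/p - 1}
\quad \text{with $\tau$ between $1$ and $t$}.
\end{equation}
For $t = S_n(p)/M_n$ the last factor tends to $1$ in probability by (i).
So the second limit in (ii) follows from the first.

Under \eqref{eq:b} and \eqref{eq:unif} we have
$\sup_{x \geq 0} |g_v(x) - \gamma x| = O(b(v))$.
Lemma \ref{lemma:moments} with $c = 0$ then gives
\[
\sup_{q > 0} \left| \frac{m_q(v)}{m_q} - 1 \right| = O(b(v)).
\]
In particular $m_p(V_n)/m_p \to 1$ a.s., which proves the first claim of
(iii). Moreover, by Lemma \ref{lemma:var} at $v = 0$, almost surely
\[
| \sigma_p^2(V_n) - \sigma_p^2 | = O(b(V_n)) \, m_{2p} = o(\sigma_p^2),
\]
while \eqref{eq:bV} and \eqref{eq:bias} imply
\[
\sqrt{k} \, \frac{|m_p(V_n) - m_p|}{\sigma_p}
= O(b(V_n)) \, \sqrt{k} \, \frac{m_p}{\sigma_p} \toP 0.
\]
Slutsky's lemma and \eqref{eq:mvt} finish the proof.
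\end{proof}

Theorem \ref{thm:main} contains Theorems 4.4, 4.5 and 4.6 of \cite{KOV}.
In place of \eqref{eq:bias} it is assumed there that $p_n \to \infty$ and
\[
\limsup_{n \to \infty} \frac{1}{p_n}
\log \left( \sqrt{k_n} \, b(k_n/n) \right) < \log 2.
\]
This implies \eqref{eq:bias}, since
$m_p / \sigma_p \sim (\pi p)^{1/4} 2^{-p}$ by Stirling's formula.
The further assumption $p_n b(k_n/n) \to 0$ of \cite{KOV} was not used.

\begin{example}
If $\ell(v) = c + O(v^\delta)$ with $c, \delta > 0$, then \eqref{eq:b}
and \eqref{eq:unif} hold with $a(v) = v^\delta$. So
$S_n(p_n)/m_{p_n} \toP 1$ whenever $\alpha > 1$, however slowly $k_n/n$
tends to $0$. For $p_n \to \infty$, condition \eqref{eq:bias} reads
$p_n^{1/4} 2^{-p_n} k_n^{1/2 + \delta} n^{-\delta} \to 0$.
\end{example}

\section{Asymptotic normality for fixed $p$} \label{sect:normality}

Let $p > 0$ be fixed. By \eqref{eq:potter} and Lemma \ref{lemma:moments},
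$\sigma_p(v) \to \sigma_p$ as $v \downarrow 0$. Theorem \ref{thm:main}
therefore yields weak consistency, and also
\begin{equation} \label{eq:fixed}
\sqrt{k} \, \big( S_n(p) - m_p(V_n) \big) \toD N(0, \sigma_p^2).
\end{equation}
Both facts are due to Segers \cite{Segers}; they are Theorems 2.4 and 3.1
in \cite{KOV}. For deterministic centering, \eqref{eq:unif} is relaxed in
\cite{KOV} to
\begin{equation} \label{eq:weak}
\ell(uv) - \ell(v) = O(a(v)) \quad
\text{as } v \downarrow 0, \text{ for each } u \in B,
\end{equation}
where $B \subset (0,1]$ is a Borel set of positive measure.

\begin{proposition} \label{prop:bias}
Under \eqref{eq:b} and \eqref{eq:weak}, $m_p(v) - m_p = O(b(v))$ as
$v \downarrow 0$.
\end{proposition}

\begin{theorem} \label{thm:fixed}
Suppose that \eqref{eq:b} and \eqref{eq:weak} hold, and that
$\sqrt{k_n} \, b(k_n/n) \to 0$. Then
\[
\sqrt{k_n} \, ( S_n(p) - m_p ) \toD N(0, \sigma_p^2), \qquad
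p \sqrt{k_n} \, ( \widehat\gamma(n) - \gamma )
\toD N \big( 0, \gamma^2 \sigma_p^2 / m_p^2 \big).
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:bias} and \eqref{eq:bV} give
$\sqrt{k} (m_p(V_n) - m_p) \toP 0$, so the first limit follows from
\eqref{eq:fixed}. For the second, use \eqref{eq:mvt} with $t = S_n(p)/m_p$.
\end{proof}

This is \cite[Theorem 3.4]{KOV}, with one correction. The last variance
is printed there as $\gamma^{2(1/p-1)} \sigma_p^2$, which agrees with
ours for $p=1$. It cannot be right in general, since for $\ell \equiv 1$
the law of $\widehat\gamma(n)/\gamma$ does not depend on $\gamma$.

\section{Proofs} \label{sect:proofs}

\subsection{Strong consistency}

\begin{proof}[Proof of Proposition \ref{prop:sharp}.]
Put $t = k^{1/(p \vee 1)}$. We claim that $\pi_k \leq e^{-2\kappa t}$ for
some $\kappa = \kappa(\eta,p) > 0$ and all large $k$. Granted this, the
bounds of Lemma \ref{lemma:max} with $\log N = e^{\kappa t}$ are summable
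in $k$. For $k = k_n$ and large $n$ we have $n \leq N$, so the proof of
Theorem \ref{thm:strong} applies.

For $p \leq 1$ the claim is Chernoff's bound, because
$\E e^{\xi^p/2} < \infty$. For $p > 1$ we use the truncation customary
for Weibull type tails, cf.~Nagaev \cite{Nagaev}. Let
$\zeta = (\xi \wedge t)^p$ and $\lambda = t/(2k) = t^{1-p}/2$, so that
$\lambda \zeta \leq \xi/2$. From $e^x \leq 1 + x + x^2 e^{|x|}$ we get
\[
\E e^{\pm \lambda (\zeta - \E \zeta)} \leq e^{C \lambda^2},
\qquad C = \E \, \xi^{2p} e^{\xi/2}.
\]
As $k \to \infty$ we have $\E \zeta \to \Gamma(p+1)$ and $\lambda \to 0$.
Hence for large $k$
\[
\pi_k \leq k e^{-t} + 2 e^{- k \lambda \eta / 2 + C k \lambda^2}
\leq t^p e^{-t} + 2 e^{-\eta t / 8},
\]
and the claim follows.

Now let $p \geq 1$, $\ell \equiv 1$ and
$k_n = \lceil c (\log\log n)^p \rceil$. If $V_n < 1/n$ for some
$n \in [2^j, 2^{j+1})$, then at least $h = k_{2^j}$ of the variables
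$U_1, \ldots, U_{2^{j+1}}$ are below $2^{-j}$. This has probability at
most $2^h / h! = O(j^{-2})$, so a.s.\ $V_n \geq 1/n$ for large $n$.
By the second Borel--Cantelli lemma, a.s.\ $U_n < 1/(n \log n)$
infinitely often. Thus $\xi_{1,n} \geq \log\log n$ infinitely often, and
$\limsup S_n(p) \geq \gamma^p / c > \gamma^p \Gamma(p+1)$ a.s.
\end{proof}

\subsection{Asymptotics for large $p$}

The reduction of a central limit theorem to a law of large numbers for
the squares is a classical idea, going back to Raikov. We only need
Lindeberg's theorem \cite[Theorem 27.2]{Bill}, in the following form.
Let $T_n$ have mean $0$ and variance $1$, and let
$\E \, T_n^2 I(T_n^2 > \eta k_n) \to 0$ for every $\eta > 0$. Then the
sum of $k_n$ independent copies of $T_n/\sqrt{k_n}$ converges in
distribution to $N(0,1)$.

\begin{proof}[Proof of Proposition \ref{prop:iid}.]
Let $1 < r < \alpha$ and $W = Y(v)^p / m_p(v)$. Split $W$ into
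$W' = W I(W \leq \eta k)$ and $W'' = W I(W > \eta k)$. Since $\E W = 1$,
we have $\var \, W' \leq \eta k$. For large $n$, Lemma \ref{lemma:key}
applies with $q = p$, and
\[
\E \left| \frac{Z_n(v)}{m_p(v)} - 1 \right|
\leq \sqrt{\frac{\var \, W'}{k}} + 2 \, \E W''
\leq \sqrt{\eta} + 2 C \eta^{1-r} k^{-\theta}.
\]
Let $n \to \infty$ and then $\eta \downarrow 0$.

Now let $1 < r < \alpha/2$, $W = Y(v)^{2p} / m_{2p}(v)$ and
$T = (Y(v)^p - m_p(v)) / \sigma_p(v)$. By Lemma \ref{lemma:var},
\[
T^2 \leq \frac{Y(v)^{2p} \vee m_p(v)^2}{\sigma_p^2(v)} \leq K (W \vee 1).
\]
Consequently, once $\eta k > K$,
\[
\E \, T^2 I(T^2 > \eta k) \leq K \, \E \, W I(W > \eta k / K).
\]
By Lemma \ref{lemma:key} with $q = 2p$, the right-hand side tends to $0$
uniformly in $v \leq v_0$. This is Lindeberg's condition.
\end{proof}

\subsection{Asymptotic normality for fixed $p$}

As in \cite{KOV}, we use the uniformity theorem
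\cite[Theorem 3.1.4]{BGT}: if $\ell$ is measurable, $a$ is regularly
varying and \eqref{eq:weak} holds on a set of positive measure, then it
holds uniformly for $u$ in compact subsets of $(0,1]$.

\begin{proof}[Proof of Proposition \ref{prop:bias}.]
By the uniformity theorem and \eqref{eq:b},
$| \log \ell(uv) - \log \ell(v) | \leq C_1 b(v)$ for $u \in [1/e, 1]$
and small $v$. Since $b$ is regularly varying and tends to $0$, the
Potter bounds give $b(v e^{-j}) \leq 2 e^{j/2} b(v)$ for $j \geq 0$ and
small $v$. Telescoping, we obtain
\[
| g_v(x) - \gamma x | \leq C_1 \sum_{0 \leq j \leq x} b(v e^{-j})
\leq C_2 \, b(v) \, e^{x/2}, \qquad x \geq 0.
\]
For $y \geq 0$ and $z > 0$, the difference $|y^p - z^p|$ is at most
$|y-z| z^{p-1}$ if $p \leq 1$, and at most $p |y-z| (y \vee z)^{p-1}$
if $p > 1$. Take $y = g_v(x)$ and $z = \gamma x$, both of which are at
most $2\gamma (1+x)$ by \eqref{eq:potter}. Integrating against
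$e^{-x} \dd x$ gives
\[
| m_p(v) - m_p | \leq C_3 \, b(v) \int_0^\infty
\left( x^{p-1} + (1+x)^{p-1} \right) e^{-x/2} \, \dd x,
\]
and the integral is finite.
\end{proof}

\end{document}
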